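\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{inner}{Theorem}
\newenvironment{restated}[1]{\renewcommand\theinner{#1}\inner[Restated]}{\endinner}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sel}{\mathsf{sel}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}

\title{Quasi-Polynomially Many Parameters Are Necessary and Sufficient for Stable, Constant-Factor Data Selection under Monotone Submodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
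\maketitle

\begin{abstract}
Many data selection methods compress the utilities of all training subsets into one vector, such as a score per point or the weights of a learned utility model, and then select from that vector. We ask how long the vector must be. We assume that the utility is monotone submodular and that the method is \emph{stable}: the vector depends continuously on the utility, and the selected set is a deterministic function of the vector. To select $k$ of $n$ points with $\ln n\le k\le n^{1-\delta}$, any constant approximation ratio requires $\exp(\Omega(\log^2 n/\log\log n))$ parameters, even with unlimited utility evaluations and computation. Conversely, $\exp(O(\log^9 n))$ parameters achieve $1-1/e-\varepsilon$. Here $\delta,\varepsilon>0$ are arbitrary constants. For fixed integers $1\le c\le k$, the best ratio with $n^c$ parameters tends to exactly $c/k$. Utility models are nevertheless much stronger than data valuations. Taking the top $k$ of continuous scores, with ties broken in a fixed order, guarantees at best $\Theta(\max\{1/k,k/n\})$, whereas polynomially many parameters guarantee $\Omega(n^{-\varepsilon})$.
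\end{abstract}

\section{Introduction}

A model's performance depends on which data it is trained on, and many data quality tasks come down to choosing a good training subset. There are too many subsets to try. Practical methods therefore summarize how subsets perform and choose from the summary.

Two kinds of summary are common. Data valuation methods, such as the Shapley value~\cite{gz,jia} and the least core~\cite{yp}, give each point a score and keep the highest-scoring points. Wang, Zeng, Jin and Jia~\cite{source} showed that the Shapley value can select the worst subset, even for a submodular utility. They proposed \textsc{DataSifter}, which instead fits a parametric model of the utility and optimizes the model. Approximate submodularity is their reason to expect this to be efficient. Their worst-case guarantee for the method, however, assumes unlimited resources, so that the model may store every utility value.

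This leaves two questions. (1)~Does submodularity allow a utility model of polynomial size to select a near-optimal subset? (2)~Is such a model provably better than data valuation? The questions need a convention, since one real number can name the optimal subset. We use the standard convention of nonlinear approximation theory~\cite{dhm}: the parameters must depend continuously on the function they describe. Selection from the parameters may be any deterministic rule. We call such methods \emph{stable}.

In this paper, we answer both questions for stable methods and monotone submodular utilities. The answer to the first is no. For budgets $\ln n\le k\le n^{1-\delta}$, a constant ratio needs $\exp(\Omega(\log^2 n/\log\log n))$ parameters, whatever the architecture, the training procedure and the number of utility evaluations. Quasi-polynomial size is also sufficient for $1-1/e-\varepsilon$. The answer to the second is yes. Polynomial size achieves the ratio $\Omega(n^{-\varepsilon})$ for every fixed $\varepsilon>0$. In contrast, at $k\approx\sqrt n$, no continuous valuation with fixed tie-breaking does better than $O(n^{-1/2})$.

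There are two main constructions. The first turns a finite analogue of Kolmogorov complexity into an exactly submodular function. It gives low utility to an \emph{arbitrary} short list of small subsets and high utility to a random subset. The second is an explicit polynomial-size list of subsets, cut from a sparse grid, whose best member is within a factor $O(n^{\varepsilon})$ of a random size-$k$ subset for every monotone submodular utility.

\section{Related Work}

Table~\ref{tab} collects our results. The closest earlier work falls into three groups.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method type & Parameters & Best worst-case ratio & Theorem\\
\midrule
Top $k$ of continuous scores & $n$ & $\Theta(\max\{1/k,k/n\})$ & \ref{t1}\\
Stable, fixed integers $1\le c\le k$ & $n^c$ & $c/k+o(1)$ & \ref{t2}\\
Stable, $k\to\infty$ and $k\le n^{1-\delta}$ & $n^{O(1)}$ & $o(1)$ & \ref{t2}\\
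Stable, any $k$ & $\exp(O_\varepsilon(\log^9n))$ & at least $1-1/e-\varepsilon$ & \ref{t3}\\
Stable, any $k$ & $n^{O_\varepsilon(1)}$ & $\Omega(n^{-\varepsilon})$ & \ref{t4}\\
\bottomrule
\end{tabular}
\caption{Guarantees for monotone submodular utilities. In the first row, ties are broken in a fixed order.}
\label{tab}
\end{table}

\textbf{Data Valuation for Selection.}
After~\cite{source}, Wang et al.~\cite{rethink} showed that, for unrestricted utilities, Shapley values do not determine which of two subsets is better. Chi et al.~\cite{chi} gave curvature-dependent guarantees for semivalues. Bai and Zhi~\cite{bai} computed the loss of symmetric scores in a coverage model. These analyses use the linearity, the marginal-contribution form or the symmetry of the scores. Theorem~\ref{t1} assumes only continuity, and Theorem~\ref{t2} also allows any selection rule.

\textbf{Learning and Optimizing Submodular Functions.}
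With adaptive access to the utility, the greedy algorithm achieves $1-1/e$~\cite{nwf}. A constant ratio is impossible from polynomially many samples~\cite{brs}, or from constantly many rounds of polynomially many queries~\cite{bs}. Those bounds restrict what the method observes, while our methods may read the whole utility function. Balcan and Harvey~\cite{bh} showed that submodular functions cannot be approximated well at all sets by short descriptions. This does not obstruct selection, because an optimal set has a short description. Their matroids give low rank to a family of sets with good expansion. We must handle the family produced by the selection rule, which can overlap in any way.

\textbf{Universal Set Families.}
Chekuri, Ueltzen and Vondr\'ak~\cite{cuv} studied fixed families that contain an approximate unconstrained maximizer of every nonnegative submodular function, using a grid structure on the ground set. Adamczyk, Ueltzen and Vondr\'ak~\cite{auv} then approached the optimal factor $1/4$ with polynomial size. They also gave a distribution of polynomial support that estimates the expected value of a uniformly random set. Such a set has density $1/2$, whereas selection under a budget involves sparse sets. We show that polynomial size no longer gives a constant factor for sparse sets, but does give $n^{-\varepsilon}$ for monotone functions. Theorem~\ref{t3} uses a weaker, one-sided form of the sampler of~\cite{auv}. We prove that form for completeness and claim no novelty for it.

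\section{Formalism and Algorithmic Framework}

The dataset is $[n]=\{1,\dots,n\}$ with $n\ge2$, and the budget is $k\in[n]$. A utility function is a map $U:2^{[n]}\to\R$ with $U(\emptyset)=0$. Write $U(X\mid W)=U(X\cup W)-U(W)$, and write $i$ for $\{i\}$. The function is \emph{monotone submodular} if $U(i\mid W)$ is nonnegative and nonincreasing in $W$. Let $\cU_n$ be the set of nonzero monotone submodular utilities, with the Euclidean topology, and let $\OPT(U)=\max_{|S|=k}U(S)$. We consider methods with two phases, both of which may depend on $n$ and $k$.

\textbf{Learning Phase.} The method maps $U$ to a parameter vector $\theta(U)\in\R^D$. It may evaluate $U$ on every subset.

\textbf{Selection Phase.} The method maps $\theta(U)$ to a size-$k$ set, with no further access to $U$.

\begin{definition}[Stable heuristic]
A stable heuristic with $D$ parameters consists of a continuous map $\theta:\cU_n\to\R^D$ and an arbitrary map $\sel$ from $\R^D$ to size-$k$ subsets of $[n]$. It is a \emph{continuous linear heuristic} if $D=n$ and $\sel$ returns the $k$ largest coordinates, breaking ties in a fixed order.
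\end{definition}

The name ``linear heuristic'' comes from~\cite{source} and refers to the ranking. The scores need not be linear in $U$. Leave-one-out, Shapley and Banzhaf scores all give continuous linear heuristics. With its random seed fixed, \textsc{DataSifter} is stable, with $D$ equal to the number of utility samples. Finitely many gradient steps on a smooth model with a smooth loss also give a stable heuristic for each seed. In that case $D$ is the number of weights, however many utility samples are used.

\section{Worst-Case Analysis}

Wang et al.~\cite{source} measure a heuristic by the rank of its output among all size-$k$ sets. Submodularity places no constraint on this ranking: adding a large, increasing, strictly concave function of $|S|$ makes any utility monotone submodular. To measure what submodularity contributes, we compare values.

\begin{definition}[Worst-case ratio]
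The ratio of a stable heuristic is $\inf_{U\in\cU_n}U(\sel(\theta(U)))/\OPT(U)$. Let $\rho(n,k,D)$ be the supremum of the ratios of stable heuristics with $D$ parameters.
\end{definition}

We begin with data valuation. All proofs are in the Appendix.

\begin{theorem}\label{t1}
Every continuous linear heuristic has ratio at most $20\max\{1/k,k/n\}$, even on coverage utilities. The better of the singleton scores $U(\{i\})$ and the Shapley value has ratio at least $\max\{1/k,k/n\}$.
\end{theorem}

Symmetry was identified in~\cite{source} as a reason why valuations select redundant points. Theorem~\ref{t1} shows that giving up symmetry gains at most a constant factor while the scores remain continuous. The next theorem applies to every stable heuristic.

\begin{theorem}\label{t2}
\emph{(a)} For fixed integers $1\le c\le k$, we have $\lim_{n\to\infty}\rho(n,k,n^c)=c/k$.

\emph{(b)} For every $\delta\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $n$, all integers $1\le\ell\le k\le n^{1-\delta}$ and all $D\ge1$,
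\[
\rho(n,k,D)\le C\left(\frac{\ln(nD)}{\ell\ln n}+\sqrt{\frac{\ell\ln\ln n}{\ln n}}\right).
\]
\end{theorem}

The ratio in (a) is attained by storing the utility of every size-$c$ subset and padding the best one. For a fixed budget, then, no stable model is asymptotically better in the worst case than a lookup table. For polynomial $D$, part (b) gives the bound $O(1/k+(\ln\ln n/\ln n)^{1/3})$.

The proof has two steps. First, a fixed-point argument reduces $D$ parameters to a list of $D+1$ candidate subsets that an adversary may inspect. A similar link between dimension and list size underlies list replicability~\cite{cmy,dpvv,bhhlt}. Second, the adversary lets $U(S)$ be the description length of $S$ given the list. This is about $\ln D$ for a listed set and about $k\ln n$ for a random one. Kolmogorov complexity is submodular up to logarithmic errors~\cite{hrsv}, and additive errors can be repaired by a concave function of $|S|$, as in~\cite{cdk}. We build a finite version whose errors are small enough for the gap to survive the repair.

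The same construction gives a statement that does not involve stability. For $k=\lfloor(\ln n)^{1/3}\rfloor$ and any polynomial-size list of size-$k$ sets, there is a monotone submodular utility under which every listed set has an $o(1)$ fraction of the expected utility of a random size-$k$ set (Lemma~\ref{kolm}).

The obstruction disappears at quasi-polynomial size.

\begin{theorem}\label{t3}
For every $n$, $k$ and $\varepsilon\in(0,1/2)$, there is a stable heuristic with ratio at least $1-1/e-\varepsilon$ and $\exp(O(\varepsilon^{-3}\log^9(n/\varepsilon)))$ parameters.
\end{theorem}

The learning phase runs a smoothed continuous greedy algorithm~\cite{ccpv} and records the utilities of a short list of roundings of its output. Taking $\ell$ to be a small constant times $\ln n/\ln\ln n$ in Theorem~\ref{t2}(b) now gives our main conclusion.

\begin{corollary}
Fix $0<\alpha<1-1/e$ and $\delta\in(0,1)$. For $\ln n\le k\le n^{1-\delta}$, the least number of parameters of a stable heuristic with ratio at least $\alpha$ lies between $\exp(\Omega(\log^2n/\log\log n))$ and $\exp(O(\log^9n))$.
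\end{corollary}

Finally, polynomial size is enough to beat data valuation by a polynomial factor at $k\approx\sqrt n$.

\begin{theorem}\label{t4}
For every integer $r\ge1$ and every $\varepsilon>0$ there is a constant $C$ with the following property. For all $n$ and $k$, some stable heuristic with at most $n^C$ parameters has ratio at least $n^{-1/r-\varepsilon}/C$. Its output can be computed deterministically with at most $n^C$ utility evaluations, made in $r$ parallel rounds.
\end{theorem}

The subsets to evaluate are cut from boxes and from a sparse grid in the sense of Smolyak~\cite{smolyak}. If all of them have low utility, then a typical point adds little to the sparse grid. Most points can then be discarded, as in the filtering algorithm of~\cite{bs}. The analysis uses the pinning idea of~\cite{mon,rt}: conditioning on a random number of samples makes the next sample uninformative.

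\section{Limitations}

\paragraph{Scope.} The impossibility results concern deterministic selection from continuous parameters. They apply to each fixed seed of a randomized method that is stable for that seed. They do not bound its expected performance on a utility chosen before the seed. They also do not restrict greedy selection on the true utility. We do not show that the hard utilities of Theorem~\ref{t2} arise from a particular learning algorithm.

\paragraph{Utility Models.} Theorems~\ref{t3} and~\ref{t4} assume exact monotone submodularity. Their models are continuous encodings of tables of subsets. The exponents are large and we give no bound on the conditioning of the encoding, so we do not propose them for practical use.

\paragraph{Remaining Gaps.} The exponent of $\log n$ in the corollary is determined only to lie between $2$ and $9$. For polynomial size and large budgets, we do not know whether an inverse polylogarithmic ratio is achievable.

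\section{Conclusion}

Under monotone submodular utilities and budgets $\ln n\le k\le n^{1-\delta}$, stable data selection with any constant ratio below $1-1/e$ takes quasi-polynomially many parameters. Polynomial-size utility models can be far better than continuous data valuations, which supports the central proposal of~\cite{source}. At these budgets, a constant-factor guarantee for them requires something more, such as randomness, discontinuous training, further utility evaluations during selection, or a narrower class of utilities.

\appendix

\section{Proof of Theorem \ref{t1}}

We first record some standard facts used throughout the Appendix. All monotone submodular functions below vanish on $\emptyset$. For such a function $f$, the quantity $f(X\mid W)$ is monotone submodular in $X$ and nonincreasing in $W$. Hence
\[
I(X;Y\mid W):=f(X\mid W)-f(X\mid W\cup Y)=f(X\mid W)+f(Y\mid W)-f(X\cup Y\mid W)
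\]
is nonnegative, symmetric in $X$ and $Y$, and nondecreasing in each of them.

Order a set $S$ and let $a_i$ be the marginal value of $i$ given its predecessors. Then $\sum_{i\in S}a_i=f(S)$, and $\sum_{i\in S'}a_i\le f(S')$ for every $S'\subseteq S$. So if a random set $S'\subseteq S$ contains each element of $S$ with probability at least $p$, with any dependence, then
\begin{equation}\label{sample}
\E f(S')\ge p\,f(S).
\end{equation}

Both impossibility theorems rest on the next lemma.

\begin{lemma}\label{fix}
Let $\cK\subseteq\cU_n$ be nonempty, compact and convex, and let $\beta\in\R$. Call a family of sets \emph{spoilable} if some $V\in\cK$ satisfies $V(S)\le\beta$ for all its members $S$. There is no finite open cover $(W_j)$ of $\cK$, with associated sets $S_j\subseteq[n]$, such that
\begin{enumerate}
\item[(i)] $U(S_j)>\beta$ whenever $U\in W_j$, and
\item[(ii)] for every $U\in\cK$, the family $\{S_j:U\in W_j\}$ is spoilable.
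\end{enumerate}
\end{lemma}

\begin{proof}
Given such a cover, let $\Gamma(U)$ be the set of $V\in\cK$ with $V(S_j)\le\beta$ for all $j$ such that $U\in W_j$. It is convex, and it is nonempty by (ii). The graph of $\Gamma$ is closed: if $U_t\to U\in W_j$, then $U_t\in W_j$ for large $t$, so the constraint for $S_j$ passes to the limit. By Kakutani's theorem~\cite{kak}, a correspondence from a nonempty compact convex Euclidean set to itself, with closed graph and nonempty convex values, has a fixed point. A point $U\in\Gamma(U)$ lies in some $W_j$, which contradicts (i).
\end{proof}

\begin{restated}{1}
Every continuous linear heuristic has ratio at most $20\max\{1/k,k/n\}$, even on coverage utilities. Singleton scores achieve $1/k$, and the Shapley value achieves $k/n$.
\end{restated}

\begin{proof}
The best singleton has utility at least $\OPT/k$. The Shapley value is an average of the vectors $(a_i)$ above, taken with $S=[n]$. Its top $k$ points therefore have utility at least $(k/n)U([n])$.

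For the upper bound, we may assume that $k\le n/4$ and that ties favor smaller indices. A coverage utility is a nonnegative combination of functions $S\mapsto\mathbf 1[S\cap B\ne\emptyset]$. Let $T$ be a uniformly random size-$k$ set, and put $\beta=3$ and $\gamma=0.15\min\{k,n/k\}$. Let $\cK$ be the compact convex set of coverage utilities with $U([n])\le n$ and $\E U(T)\ge\gamma$.

The \emph{type} of a score vector is the pair $(A,C)$, where $A$ consists of the points scoring strictly above the $k$-th largest score and $C$ of those scoring at least that value. Thus $|A|<k\le|C|$. The selected set $S_{A,C}$ consists of $A$ and the $k-|A|$ smallest indices in $C\setminus A$. Order the types by setting $(A,C)\preceq(A',C')$ if $A\subseteq A'$ and $C'\subseteq C$.

\emph{Step 1: the selected sets of a chain of types are spoilable.}
Let $A^*$ be the largest set $A$ in the chain. Arrange the points as $\pi_1,\dots,\pi_n$ so that every set $C$ in the chain is a prefix. Let $L_t$ consist of the $\min\{t,k\}$ smallest indices among $\pi_1,\dots,\pi_t$. Then $S_{A,C}\subseteq A^*\cup L_{|C|}$.

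Since $\sum_t|L_t|\le nk$, fewer than $n/2$ points belong to more than $2k$ of the sets $L_t$. Remove these points and $A^*$, and call the remainder $G$. Then $|G|\ge n/4$. Cut the sequence $\pi$ into consecutive blocks of length $k$, the last possibly shorter. Let $V(S)$ be the number of blocks that meet $S\cap G$.

If $\pi_a\in L_t$, then $\pi_a\in L_{t'}$ for all $a\le t'\le t$. Hence $L_t\cap G$ lies within $2k$ consecutive positions, and $V(S_{A,C})\le3$. A block with $s\le k$ points of $G$ meets $T\cap G$ with probability at least $1-e^{-sk/n}\ge(s/k)(1-e^{-k^2/n})$. Therefore
\[
\E V(T)\ge\frac n{4k}\bigl(1-e^{-k^2/n}\bigr)\ge\gamma .
\]
So $V\in\cK$, and in particular $\cK$ is nonempty.

\emph{Step 2: the cover.}
Suppose that the selected set has utility above $\beta$ for every $U\in\cK$. For each type $\phi$ that occurs on $\cK$, let $\cK_\phi$ be the set of $U\in\cK$ whose scores have that type. Define
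\[
W_\phi=\{U\in\cK: U(S_\phi)>\beta,\ \operatorname{dist}(U,\cK_\phi)<\operatorname{dist}(U,\cK_\psi)\text{ for all $\psi$ incomparable with $\phi$}\}.
\]
These sets are open in $\cK$. The scores and their $k$-th largest value are continuous, so every utility close enough to a given $U\in\cK_\phi$ has type $\succeq\phi$. Hence $\cK_\phi\subseteq W_\phi$, and the sets $W_\phi$ cover $\cK$. Incomparable types have disjoint sets $W_\phi$, so the types $\phi$ with $U\in W_\phi$ form a chain. By Step~1, this contradicts Lemma~\ref{fix}.

Thus some $U\in\cK$ has selected utility at most $3$, while $\OPT(U)\ge\gamma$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

\begin{lemma}\label{dim}
Let $T$ be a random subset of $[n]$ of size at most $k$, and let $\beta,\gamma,B>0$. Suppose that, for every family of at most $D+1$ size-$k$ sets, some $V\in\cU_n$ with $V([n])\le B$ and $\E V(T)\ge\gamma$ is at most $\beta$ on the whole family. Then $\rho(n,k,D)\le\beta/\gamma$.
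\end{lemma}

\begin{proof}
The set $\cK=\{U\in\cU_n:U([n])\le B,\ \E U(T)\ge\gamma\}$ is nonempty, compact and convex, and $\OPT\ge\gamma$ on it. Suppose that $(\theta,\sel)$ has ratio above $\beta/\gamma$. Then $U(\sel(\theta(U)))>\beta$ on $\cK$. So each $z\in\theta(\cK)$ lies outside the compact set
\[
\theta\bigl(\{U\in\cK:U(\sel(z))\le\beta\}\bigr).
\]
Let $O_z$ be the complement of that set. Every open cover of a compact subset of $\R^D$ has a finite open refinement in which each point lies in at most $D+1$ members~\cite{hw}. Take such a refinement $(O'_j)$ of the cover $(O_z)$ of $\theta(\cK)$, with $O'_j\subseteq O_{z_j}$. The sets $W_j=\cK\cap\theta^{-1}(O'_j)$ and $S_j=\sel(z_j)$ satisfy (i) and (ii) of Lemma~\ref{fix}, a contradiction.
\end{proof}

We now construct the hard utility. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

\begin{lemma}\label{kolm}
Let $M=\ln\binom N\ell\ge3$ and $h=\lceil2\sqrt{M/\ln M}\rceil+1$, and suppose that $\ell\le h\le N$. Let $\cF$ be a family of at most $m$ subsets of $[N]$, each of size at most $\ell$, where $m\ge1$. There is a monotone submodular $U:2^{[N]}\to[0,M]$ with
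\[
U(A)\le\ln(6m)+O\bigl(\ell\sqrt{M\ln M}\bigr)\quad(A\in\cF),\qquad \E U(T)\ge M-2,
\]
where $T$ is a uniformly random size-$\ell$ set and the implied constant is absolute.
\end{lemma}

\begin{proof}
If $\cF$ is empty, replace it by $\{\emptyset\}$. Put $\eta=\ln(16h^2)$. Since $16h^2\ge64M/\ln M\ge\sqrt M$, we have $\eta\ge\frac12\ln M$. It follows that
\begin{equation}\label{horizon}
\eta h(h-1)/2\ge M,\qquad \eta h=O\bigl(\sqrt{M\ln M}\bigr).
\end{equation}

\emph{Step 1: a prior on small sets.}
Let $\cS$ be the family of subsets of $[N]$ of size at most $h$. Let $\nu$ be one sixth of the sum of three distributions: the point mass at $\emptyset$, the uniform distribution on $\cF$, and the uniform distribution on $\cS$. Thus $\nu$ is positive on $\cS$ and has mass $1/2$. Let
\[
\Omega=\Bigl\{w\in\R^{\cS}:w\ge\nu,\ \sum_Sw(S)\le1\Bigr\}.
\]
For $w\in\Omega$, put $w^+(S)=\sum_{i\notin S}w(S+i)$ if $|S|<h$, and $w^+(S)=0$ if $|S|=h$. Then $w^+(S)>0$ for $|S|<h$, and $\sum_Sw^+(S)=\sum_X|X|\,w(X)\le h$. Define
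\[
\Phi(w)(X)=\nu(X)+\frac{w^+(X)}{4h}+\frac1{4h}\sum_{\{i,j\}\subseteq X,\ i\ne j}\frac{w(X-i)\,w(X-j)}{w^+(X-i-j)} .
\]
For fixed $S=X-i-j$, the fractions in the last sum add up to at most $w^+(S)$. Hence $\Phi(w)$ has mass at most $\frac12+\frac14+\frac14$. So $\Phi$ is a continuous map from the compact convex set $\Omega$ to itself, and by Brouwer's theorem it has a fixed point $w$. For distinct $i,j\notin S$, whenever the sets involved are in $\cS$,
\begin{equation}\label{prior}
w(S+i)\le w^+(S)\le4h\,w(S),\qquad
w(S+i+j)\ge\frac{w(S+i)\,w(S+j)}{16h^2\,w(S)} .
\end{equation}

\emph{Step 2: an exactly submodular function.}
Let $K(S)=\ln(w(\emptyset)/w(S))$. By~\eqref{prior},
\[
K(S+i)-K(S)\ge-\eta,\qquad K(S+i+j)+K(S)\le K(S+i)+K(S+j)+\eta .
\]
Put $V(S)=K(S)+\eta\sum_{t=0}^{|S|-1}(h-t)$. Then $V(\emptyset)=0$, and on $\cS$ we have
\[
V(S+i)-V(S)\ge\eta(h-|S|-1)\ge0,\qquad V(S+i+j)+V(S)\le V(S+i)+V(S+j).
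\]
Summing the first inequality along a chain and using~\eqref{horizon} gives $V(S)\ge M$ when $|S|=h$. Define $U(S)=\min\{V(S),M\}$ on $\cS$, and $U(S)=M$ for larger sets. This function is monotone, with values in $[0,M]$.

For submodularity it suffices to check that $U(S+i+j)+U(S)\le U(S+i)+U(S+j)$. If $U(S+i)$ or $U(S+j)$ equals $M$, this follows from monotonicity and $U\le M$. Otherwise $|S|\le h-2$, and it follows from the inequality for $V$.

\emph{Step 3: the values.}
For $A\in\cF$ we have $w(A)\ge1/(6m)$. Since $w(\emptyset)\le1$, this gives $U(A)\le\ln(6m)+\eta h\ell$. Since $w(\emptyset)\ge1/6$, we also have $V(T)\ge-\ln(6w(T))$. Hence
\[
M-U(T)\le\ln\bigl(1+6e^Mw(T)\bigr).
\]
Now $\E[e^Mw(T)]=\sum_{|S|=\ell}w(S)\le1$, so Jensen's inequality gives $M-\E U(T)\le\ln7<2$.
\end{proof}

\begin{restated}{2}
\emph{(a)} $\rho(n,k,n^c)\to c/k$ for fixed integers $1\le c\le k$. \emph{(b)} For large $n$ and $1\le\ell\le k\le n^{1-\delta}$, we have $\rho(n,k,D)=O_\delta\bigl(\ln(nD)/(\ell\ln n)+\sqrt{\ell\ln\ln n/\ln n}\bigr)$.
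\end{restated}

\begin{proof}
(a) Store $U(S)$ for all $|S|=c$, and return a size-$k$ superset of the best such $S$. Applying~\eqref{sample} to a random size-$c$ subset of an optimal set shows that the ratio is at least $c/k$. For the converse, use Lemma~\ref{kolm} with $N=n$, $\ell=k$ and $m=n^c+1$. Here $M=(k+o(1))\ln n$, and the hypotheses hold for large $n$. Lemma~\ref{dim} then applies with $B=M$, $\beta=(c+o(1))\ln n$ and $\gamma=M-2$.

(b) We may assume that $\ell\le\delta\ln n/\ln\ln n$, since otherwise the bound is trivial for a large enough constant. Take $b=\lfloor k/\ell\rfloor$ disjoint blocks in $[n]$, each of size $N=\lfloor n/b\rfloor\ge\ell\lfloor n^\delta\rfloor$. For large $n$, the quantity $M=\ln\binom N\ell$ satisfies
\[
\tfrac\delta2\,\ell\ln n\le M\le\ell\ln n,\qquad \ln M\le2\ln\ln n .
\]
Hence $h\ge\sqrt{\delta\ell\ln n/\ln\ln n}\ge\ell$. Also $h=O(\ln n)$, so $h\le N$.

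Consider a family of at most $D+1$ size-$k$ sets. Cut the intersection of each set with each block into as few pieces of size at most $\ell$ as possible. Each set yields at most $k/\ell+b\le3b$ pieces, and each block receives at most $m=(D+1)k$ pieces. Apply Lemma~\ref{kolm} in each block to its pieces, and let $V$ be the sum of the resulting functions. By subadditivity, each set in the family has value at most
\[
\beta=3b\bigl(\ln(6m)+O(\ell\sqrt{M\ln M})\bigr).
\]
Let $T$ contain a uniformly random size-$\ell$ subset of each block. Then $|T|\le k$, $\E V(T)\ge b(M-2)$ and $V([n])\le bM$. Lemma~\ref{dim} gives
\[
\rho(n,k,D)=O\Bigl(\frac{\ln(6m)}M+\ell\sqrt{\frac{\ln M}M}\Bigr),
\]
and the bounds on $M$ finish the proof.
\end{proof}

\section{Proof of Theorem \ref{t3}}

Both positive results use the following way of building a stable heuristic.

\begin{lemma}\label{enc}
For each set $A$ of size at most $k$, let $\omega_A:\cU_n\to[0,\infty)$ be continuous. Suppose that, for each $U$, at least one and at most $L$ of the weights $\omega_A(U)$ are positive. Then some stable heuristic with $4L$ parameters selects a set of utility at least $\max\{U(A):\omega_A(U)>0\}$.
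\end{lemma}

\begin{proof}
Assign distinct positive reals $t_A$ to the sets. Let $\theta(U)$ consist of the sums
\[
\sum_A\omega_A(U)\,t_A^j\quad\text{and}\quad\sum_A\omega_A(U)\,U(A)\,t_A^j\qquad(0\le j<2L).
\]
This map is continuous. Any set of at most $2L$ columns of the Vandermonde matrix $(t_A^j)$ is linearly independent. So $\theta(U)$ determines the $L$-sparse vectors $(\omega_A(U))_A$ and $(\omega_A(U)U(A))_A$. The selection map recovers them, takes the best set of positive weight, and pads it to size $k$.
\end{proof}

The next two lemmas replace independent sampling by a distribution of quasi-polynomial support. At density $1/2$, a sampler of polynomial support is given in~\cite{auv}.

Let $s\ge2$ be an integer, $w=s^3$ and $u=s^2$. A \emph{random merge} of a set $C$ of $2w$ classes is a map $\varphi:C\to[w]\cup\{*\}$ obtained as follows. Order the classes uniformly at random as $c_1,\dots,c_{2w}$. Send the first $2u$ to $*$. Group the rest into consecutive pairs, and send the $i$-th pair to $i$.

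\begin{lemma}\label{merge}
Let $Y$ be finite and let $f$ be monotone submodular on $C\times Y$. Let $\varphi$ be a random merge, let $g_1,\dots,g_w$ be independent uniformly random subsets of $Y$, and let $g_*=Y$. Put $G=\bigcup_c\{c\}\times g_{\varphi(c)}$. For a uniformly random $R\subseteq C\times Y$,
\[
\E f(G)\ge\E f(R)-\tfrac2s\,f(C\times Y).
\]
\end{lemma}

\begin{proof}
Write $F=f(C\times Y)$ and $\bar c=\{c\}\times Y$. For $u\le t\le2u$ and $0\le i\le w-u$, define a random set $G_{t,i}$ as follows. Classes $c_1,\dots,c_t$ are full, and classes $c_{t+1},\dots,c_{2u}$ are empty. In each of the first $i$ pairs, the two classes share one uniformly random subset of $Y$. Every remaining class receives its own independent uniformly random subset.

By monotonicity, $\E f(G)\ge\E f(G_{t,w-u})$. The set $G_{t,0}$ contains a copy of $R$ with $2u$ random classes deleted. So~\eqref{sample} gives $\E f(G_{t,0})\ge\E f(R)-F/s$.

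Fix $i\ge1$. Let $a,b$ be the $i$-th pair, and let $W_t$ be the part of $G_{t,i}$ outside these two classes. For $X\subseteq\bar a$ and $X'\subseteq\bar b$,
\[
f(W_t\cup X\cup X')=f(W_t)+f(X\mid W_t)+f(X'\mid W_t)-I(X;X'\mid W_t).
\]
Only the expectation of the last term depends on whether $a$ and $b$ share their subset. Since $0\le I(X;X'\mid W_t)\le I(\bar a;\bar b\mid W_t)$, for $t<2u$ we get
\[
\E f(G_{t,i-1})-\E f(G_{t,i})\le\E I(\bar a;\bar b\mid W_t)=\E f(\bar a\mid W_t)-\E f(\bar a\mid W_{t+1}).
\]
The equality holds because $b$ and $c_{t+1}$ are both empty in $W_t$, and exchanging them preserves the law of the ordering.

Average over $u\le t<2u$. The right side telescopes to at most $\E f(\bar a\mid W_u)/u$. Along a random ordering, the expected marginal values of the classes are nonincreasing and sum to $F$. Hence
\[
\E f(\bar a\mid W_u)\le\E f(\bar c_{u+1}\mid\bar c_1\cup\dots\cup\bar c_u)\le F/u .
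\]
Summed over $i$, the averaged losses are at most $wF/u^2=F/s$.
\end{proof}

\begin{lemma}\label{sampler}
Let $1\le j\le d$, $p=2^{-j}$ and $\varepsilon\in(0,1)$. Let $R_p$ contain each point of $\{0,1\}^d$ independently with probability $p$. There is a random set $H\subseteq\{0,1\}^d$, taking at most $\exp(O(\varepsilon^{-3}d^8\log(2d/\varepsilon)))$ values, that contains each point with probability at most $(1+\varepsilon)p$ and satisfies $\E f(H)\ge(1-\varepsilon)\E f(R_p)$ for every monotone submodular $f$.
\end{lemma}

\begin{proof}
Let $s=\lceil4d^2/\varepsilon\rceil$ and $C=[w]\times\{0,1\}$, and take independent random merges $\varphi_1,\dots,\varphi_d$. Give each $z\in\{0,1\}^d$ the states $\sigma_0(z)=1$ and $\sigma_t(z)=\varphi_t(\sigma_{t-1}(z),z_t)$, where the state $*$ is absorbing. For $0\le t\le d$, let
\[
H_t=\{z:(z_{t+1},\dots,z_d)\in g_{\sigma_t(z)}\},
\]
where $g_1,\dots,g_w$ are fresh uniformly random subsets of $Y=\{0,1\}^{d-t}$ and $g_*=Y$. The set $H_0$ is uniformly random.

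Condition on $\varphi_1,\dots,\varphi_{t-1}$, and let $B$ be the set of points already absorbed. Map every other point $z$ to
\[
\pi(z)=\bigl((\sigma_{t-1}(z),z_t),(z_{t+1},\dots,z_d)\bigr)\in C\times Y .
\]
In the notation of Lemma~\ref{merge}, $H_{t-1}$ has the law of $B\cup\pi^{-1}(R)$, and $H_t$ has the law of $B\cup\pi^{-1}(G)$. Apply that lemma to the monotone submodular function $S\mapsto f(\pi^{-1}(S)\mid B)$ and sum over $t$. Since $f(\{0,1\}^d)\le2\E f(H_0)$ by~\eqref{sample}, we obtain
\[
\E f(H_d)\ge(1-4d/s)\,\E f(H_0).
\]
Each step absorbs a given point with probability at most $1/s$, so $\Pr[z\in H_d]\le(1+d/s)/2$. The set $H_d$ takes at most $((2w)!)^d\,2^w$ values.

Let $H$ be the intersection of $j$ independent copies of $H_d$. The set $R_p$ is the intersection of $j$ independent uniformly random sets. Replace these one at a time, noting that $S\mapsto f(S\cap X)$ is monotone submodular for each fixed $X$. This gives
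\[
\E f(H)\ge(1-4d/s)^j\,\E f(R_p)\ge(1-\varepsilon)\E f(R_p).
\]
Moreover, $\Pr[z\in H]\le pe^{\varepsilon/4}\le(1+\varepsilon)p$, and $H$ takes at most $\exp(O(d^2s^3\log s))$ values.
\end{proof}

\begin{restated}{3}
Some stable heuristic with $\exp(O(\varepsilon^{-3}\log^9(n/\varepsilon)))$ parameters has ratio at least $1-1/e-\varepsilon$.
\end{restated}

\begin{proof}
It suffices to obtain the ratio $1-1/e-O(\varepsilon)$ and rescale $\varepsilon$. If $k<\varepsilon^{-2}$, store the utility of every size-$k$ set. From now on, assume that $k\ge\varepsilon^{-2}$.

\emph{Step 1: a continuous fractional solution.}
For $x\in[0,\infty)^n$, let $P_x$ contain each point $i$ independently with probability $1-e^{-x_i}$. Put $F(x)=\E U(P_x)$ and $g_i=\E U(i\mid P_x)$. Submodularity gives $\max_ig_i\ge(\OPT-F(x))/k$. Let $\pi$ be the distribution with $\pi_i\propto e^{\lambda g_i}$, where $\lambda=k\ln n/(\varepsilon\,\OPT)$. Its entropy is at most $\ln n$, so
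\[
\sum_i\pi_ig_i\ge\max_ig_i-\frac{\ln n}\lambda\ge\frac{(1-\varepsilon)\OPT-F(x)}k .
\]
Starting from $x=0$, perform $\lceil k/\varepsilon\rceil$ updates $x\leftarrow x+\Delta\pi$, where $\Delta=k/\lceil k/\varepsilon\rceil\le\varepsilon$. An update adds to $P_x$ a Poisson number of draws from $\pi$, with mean $\Delta$. It therefore increases $F$ by at least $(1-e^{-\Delta})\sum_i\pi_ig_i\ge(1-\varepsilon)\Delta\sum_i\pi_ig_i$. The final vector $x=x(U)$ is continuous in $U$, has $\sum_ix_i=k$, and satisfies
\[
F(x)\ge(1-\varepsilon)\bigl(1-e^{-(1-\varepsilon)}\bigr)\OPT .
\]

\emph{Step 2: a list of roundings.}
Let $j=\lceil\log_2(n/\varepsilon)\rceil$, $p=2^{-j}$ and $d=j+\lceil\log_2(3n)\rceil$. For $\xi\in[0,1]$, put $m_i=\lceil x_i/p+\xi\rceil$. Then $k\le p\sum_im_i\le k+2\varepsilon$, so $\sum_im_i\le2^d$. By a fixed rule depending only on $m$, designate $m_i$ points of $\{0,1\}^d$ as copies of $i$, with different data points having disjoint sets of copies. For $S\subseteq\{0,1\}^d$, let $N(S)$ be the number of copies in $S$, and let $A(S)$ be the set of data points with a copy in $S$.

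Take $H$ from Lemma~\ref{sampler}. For each value of $H$, put $A(H)$ in a list $\cL(m)$ if $|A(H)|\le k$. Otherwise, order $A(H)$ cyclically by index and put all its intervals of length $k$ in the list. The list depends on $U$ only through $m$. Let $\beta$ be the largest utility in $\cL(m)$. By~\eqref{sample},
\[
U(A(H))\le\frac\beta k\max\{k,N(H)\}.
\]
Since $1-(1-p)^{m_i}\ge1-e^{-x_i}$, Lemma~\ref{sampler} applied to $U(A(\cdot))$ gives
\[
\E U(A(H))\ge(1-\varepsilon)F(x).
\]
The variable $N(R_p)$ has mean at least $k$ and variance at most $k+1$. Hence $\E\min\{k,N(R_p)\}\ge k-2\sqrt k\ge(1-2\varepsilon)k$. Lemma~\ref{sampler} also applies to the monotone submodular function $\min\{k,N(\cdot)\}$, so
\begin{align*}
\E\max\{k,N(H)\}&=\E N(H)+k-\E\min\{k,N(H)\}\\
&\le(1+\varepsilon)(k+2\varepsilon)+k-(1-\varepsilon)(1-2\varepsilon)k=(1+O(\varepsilon))k .
\end{align*}
Together these bounds give $\beta\ge(1-1/e-O(\varepsilon))\OPT$, for every $\xi$.

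\emph{Step 3: stability.}
Let $\omega_A(U)$ be the probability, for uniform $\xi\in[0,1]$, that $A\in\cL(m)$. Two vectors $x,x'$ give different $m$ with probability at most $\|x-x'\|_1/p$, so $\omega_A$ is continuous. As $\xi$ increases, each $m_i$ changes at most once, so $m$ takes at most $n+1$ values. The number of positive weights is therefore at most $n(n+1)$ times the number of values of $H$. Since $d=O(\log(n/\varepsilon))$, Lemma~\ref{enc} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t4}}

We need one more consequence of submodularity:
\begin{equation}\label{two}
f(x\mid W)\le f(x\mid W\cup X)+f(x\mid W\cup Y)+I(X;Y\mid W).
\end{equation}
To see this, put $g=f(\cdot\mid W)$ and rearrange the inequality $g(X+x)+g(Y+x)\ge g(X\cup Y)+g(x)$.

Let $J\ge1$ be an integer, $q=2^J$ and $Q=[q]$. A \emph{box} in $Q^d$ is a product of $d$ subsets of $Q$. The space $Q^0$ is a single point, which is a box.

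\begin{lemma}[Sparse grid]\label{grid}
For each $d\ge0$ there are random sets $Z^d_K\subseteq Q^d$, indexed by real $K>0$ and all determined by the same $2qd$ independent uniform elements of $Q$, with the following properties. First, $|Z^d_K|\le(4J)^dK$. Second, if $f$ is monotone submodular on $Q^d$ and $f(B)\le\tau(K+|B|)$ for every box $B$, then
\[
\E f(x\mid Z^d_K)\le2(4J)^d\tau
\]
for an independent uniform point $x\in Q^d$.
\end{lemma}

\begin{proof}
For $d=0$, take the single point if $K\ge1$, and the empty set otherwise. Both properties hold. Now let $d\ge1$, and view $Q^d$ as an array with rows indexed by $Q^{d-1}$ and columns indexed by $Q$.

\emph{Construction.}
For $0\le j<J$, let $A_j=Z^{d-1}_{K/2^j}$. Let $C_j$ and $C'_j$ each be a list of $2^j-1$ uniform columns, all independent of each other and of the sets $A_0,\dots,A_{J-1}$. Let $C_J=Q$. Treating lists as sets, define
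\[
Z^{(j)}=\bigcup_{i=j}^{J-1}A_i\times(C_i\cup C'_i\cup C_{i+1}),\qquad Z^d_K=Z^{(0)} .
\]
This uses at most $2q$ new random columns. The $i$-th term has size at most $(4J)^{d-1}(K/2^i)\cdot2^{i+2}$, which gives the size bound.

\emph{The induction hypothesis.}
Write $x=(u,v)$ and $\lambda=2(4J)^{d-1}\tau$. Fix $C\subseteq Q$ with $|C|\le2^{j+1}$. The function $X\mapsto f(X\times C)$ is monotone submodular, and on each box $X\subseteq Q^{d-1}$ it is at most $2^{j+1}\tau(K/2^j+|X|)$. Hence
\begin{equation}\label{ih}
\E f(\{u\}\times C\mid A_j\times C)\le2^{j+1}\lambda .
\end{equation}
The same holds for a random $C$ that is independent of $(u,A_j)$.

\emph{One scale at a time.}
Put
\[
\Row_j=\{u\}\times C_j,\qquad \Col_j=A_j\times\{v\},\qquad e_j=\E f(x\mid\Row_j\cup Z^{(j)}).
\]
Since $C_0$ is empty, $e_0$ is the quantity to be bounded. Since $x\in\Row_J$, we have $e_J=0$. It suffices to show that $e_j\le e_{j+1}+4\lambda$ for each $j<J$.

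Let $v_1,\dots,v_{2^j-1}$ be the entries of $C'_j$, and let $v_{2^j}$ be one further independent uniform column. For $0\le t\le2^j$, put
\[
W_t=\Row_j\cup Z^{(j+1)}\cup\bigl(A_j\times(C_j\cup C_{j+1}\cup\{v_1,\dots,v_t\})\bigr).
\]
For $t<2^j$ we have $W_t\subseteq\Row_j\cup Z^{(j)}$. So~\eqref{two} gives
\begin{equation}\label{three}
e_j\le\E f(x\mid W_t\cup\Row_{j+1})+\E f(x\mid W_t\cup\Col_j)+\E I(\Row_{j+1};\Col_j\mid W_t).
\end{equation}
The first term is at most $e_{j+1}$.

For the second term, let $C$ be the list $C_j$ followed by $v$. It has $2^j$ independent uniform entries. The term is at most the expected marginal value of $(u,v)$, given $A_j\times C$ and the points of row $u$ at the other entries of $C$. By exchangeability, this expectation is the same for each entry of $C$. By submodularity, the $2^j$ marginal values sum to at most $f(\{u\}\times C\mid A_j\times C)$. By~\eqref{ih}, the second term is therefore at most $2\lambda$.

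For the third term, note that $v$ and $v_{t+1}$ are both uniform and independent of $(\Row_{j+1},A_j,W_t)$. The term therefore equals
\[
\E f(\Row_{j+1}\mid W_t)-\E f(\Row_{j+1}\mid W_{t+1}).
\]
Its average over $0\le t<2^j$ is at most $2^{-j}\,\E f(\Row_{j+1}\mid W_0)$. Since $W_0\supseteq A_j\times C_{j+1}$, this is at most $2\lambda$ by~\eqref{ih}. Averaging~\eqref{three} over $t$ gives $e_j\le e_{j+1}+4\lambda$.
\end{proof}

\begin{restated}{4}
For every integer $r\ge1$ and every $\varepsilon>0$, some stable heuristic with $n^{O_{r,\varepsilon}(1)}$ parameters has ratio $\Omega_{r,\varepsilon}(n^{-1/r-\varepsilon})$. Its output can be computed deterministically with $n^{O_{r,\varepsilon}(1)}$ utility evaluations in $r$ rounds.
\end{restated}

\begin{proof}
Choose $J$ with $\log_2(4J)\le\varepsilon J$, and put $L=(4J)^{\lceil\log_qn\rceil}\le4Jn^\varepsilon$.

\emph{Step 1: a list and scores for each pool.}
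For a nonempty pool $X\subseteq[n]$, let $d=\lceil\log_q|X|\rceil$. Identify $X$, in increasing order, with the lexicographically first $|X|$ points of $Q^d$. Let $Z_X=Z^d_k\cap X$. Cut every value of $Z_X$, and every intersection of a box with $X$, into as few pieces of size at most $k$ as possible, by a fixed rule. Let $\cL(X)$ be the list of all the pieces. It has $n^{O_q(1)}$ members and does not depend on $U$.

Let $\beta_X$ be the largest utility in $\cL(X)$, and define the scores $y^X_i=\E U(i\mid Z_X)$ for $i\in X$. By subadditivity, $f(S)=U(S\cap X)$ satisfies $f(B)\le(\beta_X/k)(k+|B|)$ on every box $B$. Since $q^d\le q|X|$, Lemma~\ref{grid} bounds the mean score:
\begin{equation}\label{mean}
\bar y^X:=\frac1{|X|}\sum_{i\in X}y^X_i\le\frac{2qL\beta_X}k .
\end{equation}
Also, $|Z_X|\le Lk$ gives $U(Z_X)\le L\beta_X$. So every $O\subseteq X$ satisfies
\begin{equation}\label{cert}
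U(O)\le\E U(O\cup Z_X)\le L\beta_X+\sum_{i\in O}y^X_i .
\end{equation}

\emph{Step 2: filtering.}
Put $X_1=[n]$, and, while $X_t$ is nonempty, put
\[
X_{t+1}=\{i\in X_t:y^{X_t}_i>n^{1/r}\,\bar y^{X_t}\}.
\]
Then $|X_{t+1}|<n^{-1/r}|X_t|$, so at most $r$ pools are nonempty. Let $\beta=\max_t\beta_{X_t}$. Split an optimal set among the differences $X_t\setminus X_{t+1}$, and apply~\eqref{cert} to each part. By~\eqref{mean}, every point of $X_t\setminus X_{t+1}$ has score at most $2qn^{1/r}L\beta/k$. Therefore
\[
\OPT\le(r+2qn^{1/r})L\beta .
\]

\emph{Step 3: stability.}
Give each chain $[n]=Y_1\supsetneq Y_2\supsetneq\dots\supsetneq Y_t\ne\emptyset$ with $t\le r$ the weight
\[
\prod_{a=1}^{t-1}\max\Bigl\{0,\ \min_{i\in Y_{a+1}}y^{Y_a}_i-\max_{i\in Y_a\setminus Y_{a+1}}y^{Y_a}_i\Bigr\},
\]
which is continuous in $U$. Let $\omega_A(U)$ be the total weight of the chains with $A\in\cL(Y_t)$.

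In a chain of positive weight, each $Y_{a+1}$ is an upper level set of the scores on $Y_a$. So there are at most $n^{t-1}$ such chains of length $t$, and only $n^{O_{r,\varepsilon}(1)}$ of the weights $\omega_A(U)$ are positive. Every initial segment of the chain of nonempty pools in Step~2 has positive weight. Lemma~\ref{enc} therefore gives a stable heuristic that selects a set of utility at least $\beta$.

To compute its output, use round $t$ for the last pools $Y_t$ of all positive-weight chains of length $t$. For each such pool, evaluate $U$ on $\cL(Y_t)$, on every value $Z$ of $Z_{Y_t}$, and on every $Z+i$ with $i\in Y_t$. These values determine the positive-weight chains of length $t+1$. After $r$ rounds, return the best listed set, padded to size $k$.
\end{proof}

\end{document}
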